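\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\goal}{\mathfrak{goal}}
\newcommand{\wand}{\mathrel{-\!\!*}}
\newcommand{\pure}[1]{\ulcorner #1\urcorner}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\bigsep}{\mathop{\mbox{\Large$*$}}}
\newcommand{\T}{\kw{T}}
\newcommand{\B}{\kw{B}}
\newcommand{\facts}{\kw{facts}}
\newcommand{\eq}{\mathrel{\texttt{==}}}
\DeclareMathOperator{\dom}{dom}

\title{Locations as Variables:\\
A Short Completeness Proof for the Mizzle Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
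Mizzle is a concurrent incorrectness separation logic due to Moine, Westrick,
and Tassarotti. Its completeness theorem says that every execution of a program
without hard-coded locations can be reproduced in the logic, up to a renaming of
locations and threads. The original proof carries a partial bijection between
two address spaces, compatible with blocks and offsets, through every step.

We give a proof that maintains no bijection. We read the locations and thread
indices of the execution as logical variables. Each step is then one use of a
Mizzle rule, and each allocation or fork is an ordinary introduction of a
universal quantifier. The proof covers the language presented in the Mizzle
paper and starts from ownership of the initial thread and the empty trace. We
take the routine rules that paper does not print in their standard form, and
physical equality to be invariant under injective renaming. We do not treat the
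additional constructs of the Rocq development.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A logic for certifying bugs should be able to certify every bug that exists.
Moine, Westrick, and Tassarotti~\cite{mizzle} prove this property for Mizzle,
an incorrectness logic~\cite{ohearn} for a concurrent fragment of OCaml. Their
completeness theorem turns an execution that reaches a configuration~$c$ into a
derivation that reaches $\kw{mirror}\,c$, an assertion describing all of~$c$.

The difficulty lies in fresh names. An execution allocates at a particular
address, whereas the allocation rule of the logic demands a proof for
\emph{every} address. The original proof~\cite[\S4.4]{mizzle}, which is the only
one we know, bridges the gap with a simulation. Its invariant contains a partial
bijection from the addresses of the execution to those of the derivation. Every
step must preserve the facts that this map is a bijection, that it has the right
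domain, and that it commutes with offsets into blocks.

We show that these obligations can be dropped. If the names of an execution are
read as variables, then a fresh location is a variable that does not occur in
the context. This is exactly what is needed to introduce a universal quantifier.
We never have to show that the address supplied by the logic is new.
Our contributions are as follows:
\begin{itemize}
\item A proof of the completeness theorem (Theorem~\ref{thm:main}) from two
elementary lemmas and an induction whose step is the same for all primitives.
It uses only the reasoning rules, and never unfolds their Iris definitions.
\item Direct proofs of completeness for stuckness, for races between in-bounds
accesses, and for location-free non-linearizable histories
(Corollary~\ref{cor:bugs}). These do not pass through $\kw{mirror}$.
\end{itemize}

Our scope has some limits. We treat the language of~\cite[\S3]{mizzle}, with
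higher-order functions, a flat heap, empty blocks, physical equality,
compare-and-set, fork, and traces. The Rocq development has further constructs,
which we only discuss (\S\ref{sec:discussion}). The figures of~\cite{mizzle}
show a selection of the rules and definitions, so we supply the missing ones and
mark them (\S\ref{sec:language}, \S\ref{sec:rules}). We also make two necessary
corrections to the printed statement: the initial trace is owned, and thread
identifiers are renamed (\S\ref{sec:statement}). Our proof is not mechanized,
and we compare it with the original as described in~\cite{mizzle}. Soundness is
neither used nor reproved.

\section{Key Ideas}
\label{sec:key}

In this section, we run the argument on a small program:
\[
e \;\triangleq\; \kw{let}\ x=\kw{alloc}\ 0\ 0\ \kw{in}\
\kw{let}\ y=\kw{block}\ 0\ [x]\ \kw{in}\ \kw{assert}\,(x\eq y).
\]
One execution puts the first block at address $7$, puts the second at address
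$3$, and fails the assertion. Write $\T(\pi,e)$ for ownership of a thread~$\pi$
running~$e$, and $\B(\ell,n,\vec v)$ for ownership of a block at~$\ell$ with
tag~$n$ and fields~$\vec v$. Replacing $7$ and $3$ by variables $a$ and $b$, the
main stages of the execution become
\[
\begin{array}{l@{\;=\;}l}
\Phi_0 & \T(\pi_0,e),\\
\Phi_1 & \T(\pi_0,\kw{let}\ y=\kw{block}\ 0\ [a]\ \kw{in}\ \kw{assert}\,(a\eq y))
         * \B(a,0,[\,]),\\
\Phi_2 & \T(\pi_0,\kw{assert}\,(a\eq b)) * \B(a,0,[\,]) * \B(b,0,[a]),\\
\Phi_3 & \T(\pi_0,\kw{assert}\ \kw{false}) * \B(a,0,[\,]) * \B(b,0,[a]).
\end{array}
\]
A Mizzle proof derives an opaque assertion $\goal$. Let $R$ record the
obligation to exhibit a stuck thread. We derive $\Phi_k*R\vdash\goal$ for
$k=3,2,1,0$, each time for \emph{all} $a$ and $b$, equal or not. The case $k=3$
holds because the thread is stuck.

\paragraph{Ownership supplies disequalities.}
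For $k=2$, we need the comparison to fail. If $a=b$, then $\Phi_2$ owns the same
address twice and is contradictory. Otherwise the comparison steps to $\Phi_3$.
The fact $a\neq b$ is thus available where it is needed, and no invariant has to
remember it.

\paragraph{Allocation is generalization.}
For $k=1$, the allocation rule asks us to continue for every address~$b$. We
have already done so, and $b$ does not occur in $\Phi_1*R$. The old block
$\B(a,0,[\,])$ is the same formula before and after the step. The case $k=0$
generalizes over~$a$ in the same way, although its block is empty. A fork would
generalize over a thread identifier.

\section{Syntax and Semantics}
\label{sec:language}

In this section, we recall MizzleLang~\cite[\S3]{mizzle}, a variant of
ZooLang~\cite{zoo}. We give its syntax (\S\ref{sec:syntax}) and then its
semantics (\S\ref{sec:semantics}).

\subsection{Syntax}
\label{sec:syntax}

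Locations $\ell$ range over a copy of the integers, so that the address $\ell+i$
makes sense. Programs cannot perform this addition. Values and expressions are
\[
\begin{array}{r@{\;}c@{\;}l}
u,v,w &::=& \kw{true}\mid\kw{false}\mid i\mid\ell\mid()\mid(\ell,i)
      \mid\overline{\kw{rec}}\ f\,x=e\\
e &::=& v\mid x\mid\kw{rec}\ f\,x=e\mid e\,e\mid\kw{let}\ x=e\ \kw{in}\ e
      \mid\ominus e\mid e\oplus e\mid e\eq e\\
  &\mid& \kw{if}\ e\ \kw{then}\ e\ \kw{else}\ e\mid\kw{block}\ n\ \vec e
      \mid\kw{alloc}\ e\ e\mid\kw{tag}\ e\mid\kw{size}\ e\\
  &\mid& e.[e]^\alpha\mid e.[e]^\alpha\leftarrow e\mid\kw{CAS}\ e\ e\ e
      \mid\kw{fork}\ e\mid\kw{emit}\ e.
\end{array}
\]
The flag $\alpha$ marks an access as atomic or non-atomic and does not affect
reduction. We write $K$ for a stack of right-to-left evaluation contexts and
$\kw{locs}(e)$ for the set of locations in~$e$. Any map $\rho$ on locations acts
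on syntax by replacing each constant $\ell$ with $\rho(\ell)$. This
\emph{renaming} changes nothing else, so it commutes with substitution and with
filling a context.

\subsection{Semantics}
\label{sec:semantics}

A configuration $c=\vec e/\sigma/\tau/\theta$ has a list of threads, a finite
heap~$\sigma$, a finite header map~$\tau$, and a trace~$\theta$. The initial
configuration $\kw{init}(e)$ has the single thread~$e$, with index~$0$, and its
other components are empty. If $\tau(\ell)=(n,m)$, we call $\ell$ a \emph{block}
of tag~$n$ and size~$m$. Its \emph{cells} are the addresses $\ell+i$ with
$0\le i<m$. Its \emph{extent} consists of the addresses $\ell+i$ with
$0\le i<\max(m,1)$.

A step $c\to c'$ replaces one thread $K[r]$ by $K[r']$ in one of these ways.
\begin{itemize}
\item \emph{Pure steps} $r\rightsquigarrow r'$ are the usual ones for forming and
calling functions, $\kw{let}$, $\kw{if}$, and operators on integers and Booleans.
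They create no location and are preserved by every renaming. Whether one applies
does not depend on which locations occur in~$r$.
\item \emph{Comparisons.} The test $v\eq w$ may return $\kw{true}$ if
$v\approx w$, and $\kw{false}$ if $v\not\approx w$.
\item \emph{Accesses.} For a block $\ell$, the operations $\kw{tag}$ and
$\kw{size}$ read its header. If $\ell+i$ is one of its cells, a load returns
$\sigma(\ell+i)$, and a store overwrites it and returns $()$. On such a cell,
$\kw{CAS}\ (\ell,i)\ u\ w$ may write $w$ and return $\kw{true}$ if
$\sigma(\ell+i)\approx u$, and may return $\kw{false}$ if
$\sigma(\ell+i)\not\approx u$.
\item \emph{Allocations.} The expression $\kw{block}\ n\ \vec v$, with $\vec v$
non-empty, creates a block of tag $n$ holding~$\vec v$. The expression
$\kw{alloc}\ n\ m$, with $m\ge0$, creates one holding $m$ copies of $()$. Both
return its location, which is chosen so that the new extent avoids
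$\dom\tau\cup\dom\sigma$.
\item \emph{Fork and emit} append a thread to $\vec e$ and a value to $\theta$,
respectively, and return $()$.
\end{itemize}

The relations $\approx$ and $\not\approx$ model physical equality and need not be
complementary. Their definitions are not printed in~\cite{mizzle}. We assume only
that they observe nothing about locations beyond equality:
\begin{equation}
\text{if $\rho$ is injective on $\kw{locs}(v)\cup\kw{locs}(w)$, then }
v\approx w\Leftrightarrow\rho v\approx\rho w
\text{ and }
v\not\approx w\Leftrightarrow\rho v\not\approx\rho w.
\tag{Eq}\label{eq:eq}
\end{equation}

\section{The Mizzle Program Logic}
\label{sec:logic}

In this section, we recall the reasoning rules (\S\ref{sec:rules}), state the
completeness theorem (\S\ref{sec:statement}), and prove it (\S\ref{sec:proof}).

\subsection{Reasoning Rules}
\label{sec:rules}

The assertion $\kw{thread}\ \pi\ K\ e$ owns a thread running $K[e]$. By the rule
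\textsc{M-Context} of~\cite{mizzle}, it is equivalent to
$\kw{thread}\ \pi\ \epsilon\ K[e]$, so we use only the latter form. The assertions
$\ell\mapsto\vec v$ and $\kw{header}\ \ell\ n\ m$ describe the cells and header of
a block, $\kw{live}\ \ell$ owns the address of an empty block, and
$\kw{trace}\ \theta$ owns the trace. Finally, $\kw{remaining}\ \varphi$ says that
the proof may end once $\varphi$ is established. We abbreviate
\begin{align*}
\T(\pi,e)&\triangleq\kw{thread}\ \pi\ \epsilon\ e,\\
\B(\ell,n,\vec v)&\triangleq\kw{header}\ \ell\ n\ |\vec v| * \ell\mapsto\vec v
   * (\pure{|\vec v|=0}\wand\kw{live}\ \ell),\\
\kw{own}\ \ell&\triangleq\kw{live}\ \ell\vee\exists v.\ \ell\mapsto[v].
\end{align*}

\begin{figure}[t]
\centering\footnotesize
\[
\begin{array}{@{}llllll@{}}
\toprule
\text{Rule} & r & \text{Condition} & A & r' & A'\\
\midrule
\textsc{Pure}^\dagger & r & r\rightsquigarrow r' & & r' & \\
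\textsc{Equal}^\dagger & v\eq w & v\approx w & & \kw{true} & \\
\textsc{Unequal}^\dagger & v\eq w & v\not\approx w & & \kw{false} & \\
\textsc{Tag}^\dagger & \kw{tag}\ \ell & & \B(\ell,n,\vec v) & n
  & \B(\ell,n,\vec v)\\
\textsc{Size}^\dagger & \kw{size}\ \ell & & \B(\ell,n,\vec v) & |\vec v|
  & \B(\ell,n,\vec v)\\
\textsc{M-Load} & \ell.[i]^\alpha & 0\le i<|\vec v| & \B(\ell,n,\vec v)
  & \vec v(i) & \B(\ell,n,\vec v)\\
\textsc{M-Store} & \ell.[i]^\alpha\leftarrow w & 0\le i<|\vec v|
  & \B(\ell,n,\vec v) & () & \B(\ell,n,[i:=w]\vec v)\\
\textsc{M-CAS-Succ} & \kw{CAS}\ (\ell,i)\ u\ w
  & 0\le i<|\vec v|,\ \vec v(i)\approx u & \B(\ell,n,\vec v) & \kw{true}
  & \B(\ell,n,[i:=w]\vec v)\\
\textsc{M-CAS-Fail} & \kw{CAS}\ (\ell,i)\ u\ w
  & 0\le i<|\vec v|,\ \vec v(i)\not\approx u & \B(\ell,n,\vec v) & \kw{false}
  & \B(\ell,n,\vec v)\\
\textsc{M-Emit} & \kw{emit}\ v & & \kw{trace}\ \theta & ()
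  & \kw{trace}\,(\theta\mathbin{+\!\!+}[v])\\
\midrule
\textsc{M-Block} & \kw{block}\ n\ \vec v & 0<|\vec v| & & z & \B(z,n,\vec v)\\
\textsc{M-Alloc} & \kw{alloc}\ n\ m & 0\le m & & z & \B(z,n,()^m)\\
\textsc{M-Fork} & \kw{fork}\ e & & & () & \T(z,e)\\
\bottomrule
\end{array}
\]
\[
\begin{array}{@{}lr@{\;\vdash\;}l@{}}
\textsc{Split}^\dagger & \ell\mapsto\vec v
  & \bigsep_{0\le i<|\vec v|}\,(\ell+i)\mapsto[\vec v(i)]\\
\textsc{AddressExcl}^\dagger & \kw{own}\ \ell*\kw{own}\ \ell & \bot\\
\textsc{ThreadExcl}^\dagger & \T(\pi,e)*\T(\pi,e') & \bot\\
\textsc{RemainingUpdate} & \kw{remaining}\ \varphi_1*(\varphi_2\wand\varphi_1)
  & \kw{remaining}\ \varphi_2\\
\textsc{M-Conclude} & \kw{remaining}\ \top & \goal
\end{array}
\]
\caption{The rules of Mizzle. Each row of the table stands for an
entailment~\eqref{eq:step}, and a blank entry stands for~$\top$. A dagger marks a
rule that is not printed, or is printed only in part, in~\cite{mizzle}.}
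\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} lists the rules. An \emph{instance} of a row is a pair
\[
L=\T(\pi,K[r])*A,\qquad L'=\T(\pi,K[r'])*A'
\]
that satisfies the condition of the row. The corresponding rule is
\begin{equation}
L*(\forall z.\ L'\wand\goal)\;\vdash\;\goal.
\tag{Step}\label{eq:step}
\end{equation}
Only the last three rows have a \emph{new name}~$z$. In the others, the
quantifier is vacuous.

The rows without a dagger are the rules of the same name in~\cite{mizzle}. In the
access rules, we have framed the two conjuncts of $\B$ that do not change. In
\textsc{M-Block}, the last conjunct of $\B$ holds trivially. The rules with a
dagger are the standard ones for the remaining primitives and for ownership.
Of \textsc{AddressExcl}, the source prints the case of a $\kw{live}$ token against
a points-to assertion. The other two cases are what allows one to prove that two
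empty blocks, or two non-empty blocks, are physically different.

An entailment is \emph{derivable} if it follows from these rules by the laws of
affine separation logic with quantifiers. It then holds in every Iris~\cite{iris}
model of the rules.

\subsection{Completeness of Mizzle}
\label{sec:statement}

For $c=\vec e/\sigma/\tau/\theta$, the assertion $\kw{mirror}\,c$ is
\[
\begin{array}{@{}r@{\;}l@{}}
\exists\psi\,\iota. & \pure{\kw{inv}(\psi,\iota,c)}
 \;*\;\bigsep_{j}\,\T(\iota(j),\psi e_j)
 \;*\;\bigsep_{\ell\in\dom\tau\setminus\dom\sigma}\,\kw{live}\ \psi(\ell)
 \;*\;\kw{trace}\,(\psi\theta)\\[1ex]
 * & \bigsep_{\tau(\ell)=(n,m)}\Big(\kw{header}\ \psi(\ell)\ n\ m
 \;*\;\bigsep_{0\le i<m}\,(\psi(\ell)+i)\mapsto[\psi(\sigma(\ell+i))]\Big).
\end{array}
\]
The source describes the pure conjunct only in words, and we take it in a strong
form. It says that $\psi$ is a bijection from $\dom\tau\cup\dom\sigma$ onto its
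image, that this domain contains every location occurring in~$c$, and that
$\psi(\ell+i)=\psi(\ell)+i$ on the cells of each block~$\ell$. It also says that
$\iota$ is injective on the thread indices of~$c$, and that $\iota(0)$ is the
initial identifier~$\pi_0$.

\begin{theorem}[Completeness of Mizzle]
\label{thm:main}
Consider the language of \S\ref{sec:language}, satisfying~\eqref{eq:eq}, and the
rules of Figure~\ref{fig:rules}. If $\kw{locs}(e)=\emptyset$ and
$\kw{init}(e)\to^*c$, then the following entailment is derivable:
\[
\kw{thread}\ \pi_0\ \epsilon\ e * \kw{trace}\ \epsilon
 * \kw{remaining}\,(\kw{mirror}\,c)\;\vdash\;\goal.
\]
\end{theorem}

This is the theorem of~\cite[\S4.4]{mizzle}, with two corrections to its printed
form. First, the printed premise lacks $\kw{trace}\ \epsilon$, although
\cite[Corollary~2.4]{mizzle} includes it. It is needed because $\kw{mirror}\,c$
owns the trace, and no rule produces a trace assertion without consuming one.
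Second, the printed definition of $\kw{mirror}$ lacks~$\iota$, although the
accompanying text says that thread identifiers are renamed. It is needed because
\textsc{M-Fork} gives no control over the new identifier.

\subsection{Proof of Completeness}
\label{sec:proof}

Fix an execution $\kw{init}(e)=c_0\to\dots\to c_N=c$ with
$\kw{locs}(e)=\emptyset$. A \emph{name} is a location or a thread index. For a
configuration~$c_k$, let $\facts(c_k)$ be the following set of formal terms:
\begin{itemize}
\item $\T(j,e_j)$ for each thread index $j$;
\item $\B(\ell,n,[\sigma(\ell),\dots,\sigma(\ell+m-1)])$ for each block $\ell$ of
tag $n$ and size $m$;
\item $\kw{trace}\ \theta$.
\end{itemize}
We also view the two sides $L$ and $L'$ of an instance as sets of facts. Our first
lemma says that the table can be read as the semantics. It involves neither the
logic nor any renaming.

\begin{lemma}[Steps are instances]
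\label{lem:steps}
For every $k$:
\begin{enumerate}
\item[(a)] the blocks of $c_k$ have disjoint extents, and $\dom\sigma$ is the set
of their cells;
\item[(b)] every location occurring in $\facts(c_k)$ is a block of $c_k$;
\item[(c)] if $k<N$, then $\facts(c_k)=L\uplus F$ and
$\facts(c_{k+1})=L'\uplus F$ for some set $F$ and some instance $(L,L')$ whose new
name, if any, does not occur in $\facts(c_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Properties (a) and (b) hold for $c_0$. Assume them for $c_k$ with $k<N$, and take
the row of the primitive executed next. Its condition is a premise of that step.
By~(a), a write changes one field of one block. An allocation uses an extent
disjoint from the old ones, so it changes no old block and preserves~(a). Other
steps change neither $\tau$ nor $\dom\sigma$. Hence the facts outside the row are
untouched. A new location is not a block of~$c_k$, so by~(b) it does not occur in
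$\facts(c_k)$. A new thread index does not occur there either. This proves~(c).
Finally, each location of $L'$ occurs in $L$ or is the new block, which gives~(b)
for $c_{k+1}$.
\end{proof}

We now read names as variables. A \emph{valuation} $\rho$ is any map from
locations to locations and from thread indices to identifiers, with
$\rho(0)=\pi_0$. It need not be injective or respect offsets. For a set $X$ of
facts, let $\sem X\rho$ be the separating conjunction of its members, renamed
by~$\rho$. This assertion depends only on the values of $\rho$ at the names
occurring in~$X$. We write $\sem{c_k}\rho$ for $\sem{\facts(c_k)}\rho$.

\begin{lemma}[Ownership separates]
\label{lem:sep}
The assertion $\sem{c_k}\rho$ entails that $\rho$ is injective on the thread
indices of~$c_k$, and that the addresses $\rho(\ell)+i$ are pairwise distinct,
where $\ell$ ranges over the blocks of~$c_k$ and $\ell+i$ over the extent
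of~$\ell$. In particular, it entails that $\rho$ is injective on blocks.
\end{lemma}

\begin{proof}
Apply \textsc{Split} to each non-empty block and extract the $\kw{live}$ token of
each empty one. This gives a separate conjunct $\kw{own}\,(\rho(\ell)+i)$ for each
pair $(\ell,i)$. Conclude by \textsc{AddressExcl} and \textsc{ThreadExcl}.
\end{proof}

\begin{proposition}[The execution is a derivation]
\label{prop:replay}
Let $\varphi$ be an assertion such that $\sem c\rho\vdash\varphi$ for every
valuation~$\rho$. Then
$\T(\pi_0,e)*\kw{trace}\ \epsilon*\kw{remaining}\ \varphi\vdash\goal$.
\end{proposition}

\begin{proof}
Let $R=\kw{remaining}\ \varphi$. We show by downward induction on $k$ that
\[
\sem{c_k}\rho*R\vdash\goal\qquad\text{for every valuation }\rho.
\]
The case $k=0$ is the claim. For $k=N$, the left side entails $\varphi*R$, hence
$\kw{remaining}\ \top$ by \textsc{RemainingUpdate}, hence $\goal$ by
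\textsc{M-Conclude}.

For $k<N$, fix $\rho$ and take $L$, $L'$, $F$, and the new name $z$ from
Lemma~\ref{lem:steps}(c). If there is no new name, read $\rho[z:=y]$ below
as~$\rho$. Since $z$ does not occur in~$F$, the induction hypothesis at
$\rho[z:=y]$ is $\sem{L'}{\rho[z:=y]}*\sem F\rho*R\vdash\goal$. It holds for
every~$y$, so
\begin{equation}
\sem F\rho*R\;\vdash\;\forall y.\ \sem{L'}{\rho[z:=y]}\wand\goal.
\label{eq:gen}
\end{equation}

Next, rename the parameters of the instance by~$\rho$, and let $y$ be its new
name. The parameters do not contain~$z$, so the two sides become $\sem L\rho$ and
$\sem{L'}{\rho[z:=y]}$. The condition of the row still holds. Indeed, bounds and
pure steps are preserved by every renaming. For a comparison,
Lemma~\ref{lem:sep} lets us assume that $\rho$ is injective on blocks, and then
Lemma~\ref{lem:steps}(b) and~\eqref{eq:eq} apply. Rule~\eqref{eq:step} therefore
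gives
\[
\sem L\rho*\big(\forall y.\ \sem{L'}{\rho[z:=y]}\wand\goal\big)\;\vdash\;\goal.
\]
Since $\sem{c_k}\rho=\sem L\rho*\sem F\rho$, combining this with~\eqref{eq:gen}
completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:replay}, it suffices to show
$\sem c\rho\vdash\kw{mirror}\,c$. Let $\iota$ be $\rho$ on thread indices, and put
$\psi(\ell+i)=\rho(\ell)+i$ on the extent of each block~$\ell$. By
Lemma~\ref{lem:steps}(a), $\psi$ is well defined with domain
$\dom\tau\cup\dom\sigma$, and $\dom\tau\setminus\dom\sigma$ is the set of empty
blocks. By Lemma~\ref{lem:sep}, $\psi$ and $\iota$ are injective. By
Lemma~\ref{lem:steps}(b), $\psi$ is defined and agrees with $\rho$ on every
location in the threads, stored values, and trace. Thus $\kw{inv}(\psi,\iota,c)$
holds. The other conjuncts of $\kw{mirror}\,c$ are those of $\sem c\rho$, after
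applying \textsc{Split} and extracting the $\kw{live}$ tokens.
\end{proof}

\section{Case Studies}
\label{sec:cases}

In this section, we apply Proposition~\ref{prop:replay} to the three notions of
incorrectness of~\cite[\S4.2]{mizzle}. A configuration is $\kw{Stuck}$ if some
thread is not a value and cannot step. It is $\kw{Racy}$ if two distinct threads
are about to access the same address, at least one by a store or a CAS, and at
least one non-atomically. Of $\kw{NonLinearizable}$, we use only that it is a
property of the trace.

Mizzle expresses a property $P$ of configurations by the assertion
$\kw{witness}\,P\triangleq\forall d.\ \kw{interp}\,d\wand\pure{P\,d}$. It has four
further rules for this purpose: \textsc{InterpThread}, \textsc{InterpPointsTo},
\textsc{InterpHeader}, and \textsc{InterpTrace}. Given $\kw{interp}\,d$, they turn
a thread, points-to, header, or trace assertion into the pure fact that $d$ has
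that thread, those cell contents, that header, or that trace.

\begin{corollary}[Completeness for three notions of incorrectness]
\label{cor:bugs}
Under the hypotheses of Theorem~\ref{thm:main}, and with the four rules above,
\[
\T(\pi_0,e)*\kw{trace}\ \epsilon*\kw{remaining}\,(\kw{witness}\,P)\vdash\goal
\]
is derivable in each of the following cases:
\begin{enumerate}
\item $P=\kw{Stuck}$, and $c$ is stuck;
\item $P=\kw{Racy}$, and $c$ has a race between two in-bounds accesses;
\item $P=\kw{NonLinearizable}$, and the trace of $c$ is non-linearizable and
location-free.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:replay}, it suffices to deduce $P\,d$ from
$\sem c\rho*\kw{interp}\,d$. The four rules show that $d$ contains the
$\rho$-image of each thread and block of~$c$, and has trace $\rho\theta$. By
Lemma~\ref{lem:sep}, $\rho$ is injective on the threads and blocks of~$c$.

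(1) Let $e_j$ be stuck in~$c$. Then $\rho e_j$ is not a value. Suppose that it
steps in~$d$. Renaming preserves the shape of expressions, so $e_j=K[r]$ where
$\rho r$ is the redex used in~$d$. If $\rho r$ accesses a block, then by
Lemma~\ref{lem:steps}(b) that block is the image of the block of~$c$ named by~$r$.
It has the same header and renamed contents. In every case, the premises of the
step thus transfer to~$r$: bounds and the applicability of pure steps are
unchanged, comparisons transfer by~\eqref{eq:eq}, and a finite heap always has
room for an allocation. So $e_j$ steps in~$c$, a contradiction.

(2) The two accesses have $\ell_1+i_1=\ell_2+i_2$ and are in bounds. By
Lemma~\ref{lem:steps}(a), $\ell_1=\ell_2$ and $i_1=i_2$. Their images are accesses
of the same kinds to $\rho(\ell_1)+i_1$, by distinct threads of~$d$.

(3) The trace of $d$ is $\rho\theta=\theta$.
\end{proof}

The restrictions in (2) and (3) are also hypotheses of the corresponding lemmas
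of~\cite[\S4.4]{mizzle}. If the execution emits nothing, the trace fact is never
used in (1) and~(2). Deleting it throughout then removes the premise
$\kw{trace}\ \epsilon$.

\section{Related Work}
\label{sec:related}

\paragraph{The original proof.}
The logic and the theorem are due to Moine, Westrick, and
Tassarotti~\cite{mizzle}, building on their logic Angelic~\cite{angelic}. So are
the plan of applying one rule per step and the idea of owning the whole
configuration. We change what the induction has to prove. Their induction
preserves $\kw{mirror}$, including its pure part, so an allocation must extend the
bijection and re-establish its properties. Ours quantifies over arbitrary
valuations. At an allocation or a fork, it proves nothing about the name supplied
by the logic. Empty blocks and emitted events need no separate argument, and
offsets never have to commute with a renaming during the induction. The bijection
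is written down once, at the end, because the statement asks for it.

\paragraph{Fresh names as variables.}
Reading a fresh name as a quantified variable is an old idea.
Miller~\cite{miller} translates restriction in the $\pi$-calculus to universal
quantification in linear logic, so that reduction becomes entailment. The view of
a configuration as a collection of facts, rewritten by rules that may create
names, underlies the concurrent logical framework CLF~\cite{clf} and the logical
account of multiset rewriting by Cervesato and Scedrov~\cite{msr}.
Proposition~\ref{prop:replay} adapts this idea to Mizzle. The obstacle is that
programs test names for disequality, which substitution does not preserve. We
recover disequalities from the separating conjunction, as is standard in symbolic
execution with separation logic~\cite{symexec}.

\paragraph{Other completeness results.}
Reverse Hoare logic~\cite{rhl} and incorrectness logic~\cite{ohearn} come with
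completeness theorems for sequential programs. Lee and Nakazawa~\cite{lee} prove
relative completeness of incorrectness separation logic by computing weakest
postconditions. Hostert et al.~\cite{hostert} prove completeness of Iris-based
logics for correctness, and Zhang, Gregersen, and Tassarotti~\cite{zhang} derive
logically atomic specifications from linearizability. These last two works start
from a property of all executions. Mizzle starts from a single execution, which is
why its particular addresses must be generalized.

\section{Discussion and Future Work}
\label{sec:discussion}

We proved completeness of the Mizzle calculus by reading an execution as a
derivation with free variables. We close with the question of larger languages.

\paragraph{Towards the mechanized language.}
The induction asks little of a primitive. It needs a row that describes both the
step and the rule, that introduces no name other than~$z$, and that is stable under
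injective renaming. We expect the additional constructs listed
in~\cite[\S A.3]{mizzle} to have such rows. Exchange and fetch-and-add resemble a
store. Loops, pattern matching, and immutable blocks should need only pure steps
and reads, and thread-local state one more kind of fact. The rules for these
constructs, and for generative blocks, are not printed in the source, and we have
not checked them. Doing so in Rocq would also allow a comparison of the two proofs
by size.

\end{document}
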